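# The Influence of Mixing Value-Update Rules on the Performance of Real-Time Search Algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** domain properties (here: undirected versus Eulerian graphs); real-time search algorithms (edge counting, min-LRTA\*, their mixtures, Q-learning); worst-case complexity.

## Abstract

Edge counting and min-LRTA\* select actions in the same way and differ only in how they update one value. Each needs $\Theta(n^3)$ action executions in the worst case, both in undirected and in Eulerian state spaces with $n$ states. We ask whether this efficiency survives when the two update rules are mixed. We show that it does not survive in Eulerian state spaces: the algorithm that simply alternates between the rules can need $2^{\Omega(n)}$ action executions. In undirected state spaces, on the other hand, every mixture needs only $O(e^2d)$ action executions, where $e$ is the number of actions and $d$ the largest goal distance. This holds even if an adversary chooses the mixture anew at every step. For bounded degree, the resulting complexity of $\Theta(n^3)$ is tight and is a factor of $n$ worse than that of either rule. Finally, mixing in a constant proportion, which is undiscounted Q-learning, needs $O(ed^2)$ action executions in Eulerian state spaces, however small the learning rate.

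## 1 Introduction

Real-time search algorithms [Korf, 1990] move an agent through a state space and adjust a few stored values after each move. Two of the simplest keep one value per action and always execute an action with the smallest value:

- *edge counting* adds one to the value of the executed action; and
- *min-LRTA\** sets it to one plus the smallest value in the successor state.

[Koenig and Simmons, 1996a] showed that both have complexity $\Theta(n^3)$ in Eulerian state spaces, although edge counting is exponential in general. For none of the algorithms with minimal lookahead that they studied were undirected state spaces any easier than Eulerian ones. They also noted that such statements should ideally be proved for a whole class of reasonable algorithms.

Their two algorithms suggest such a class. Both rules operate on the same table, so an agent can use either one at any step, or any weighted average of the two. This leads to our question: *are the state spaces that are easy for both rules also easy for everything in between?* The known proofs do not tell. The one for edge counting needs the values to be execution counts, the one for min-LRTA\* needs them to be lower bounds on distances, and a mixture preserves neither property.

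The answer is yes for undirected state spaces, at a polynomial price that cannot be avoided, and no for Eulerian ones. In the latter, replacing only $O(n^2)$ updates of edge counting with updates of min-LRTA\* can make the search exponentially long. This resembles Parrondo's paradox, in which switching between two losing games wins [Harmer and Abbott, 1999].

The closest earlier work concerns fixed rules. With round-robin tie breaking, edge counting is the rotor-router [Priezzhev *et al.*, 1996], whose cover time is well understood [Yanovski *et al.*, 2003; Bampas *et al.*, 2009]. [Koenig and Szymanski, 1999] showed that node counting is intractable even in undirected state spaces, and [Koenig *et al.*, 2001] studied further rules that keep one value per state. [Huss *et al.*, 2016] interpolated between rotor walks and random walks. We know of no earlier bounds for agents that switch between the two rules above, nor of bounds for greedy Q-learning in these state spaces that are independent of the learning rate.

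## 2 Notation

We follow [Koenig and Simmons, 1996a]. A state space has $n$ states, among them a start state and at least one goal state, and $e\le n^2$ deterministic actions. Parallel actions and loops are allowed. $A(s)$ is the set of actions that leave $s$, and $succ(x)$ is the state that action $x$ enters. The largest goal distance $d$ is assumed to be finite. The *degree* is $\max_s|A(s)|$.

A state space is *Eulerian* if every state has equally many entering and leaving actions. It is *undirected* if its actions other than loops are grouped into *edges*, each consisting of an action $x$ and a reverse action $\bar x$. Undirected state spaces are Eulerian.

Every action has a value $V(x)$, initially zero. We write $U(s):=\min_{x\in A(s)}V(x)$, with $U(s)=0$ for goal states. A superscript $t$ refers to the moment just before step $t=0,1,\dots$. The current state is $s^t$, and

$$h^t:=U^t(s^t),\qquad \delta^t:=U^t(s^{t+1})-h^t.$$

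Unless step $t$ executes a loop, $\delta^t=h^{t+1}-h^t$.

## 3 Our Performance Measure

We count the action executions (steps) until a goal state is reached. The complexity of an algorithm is the worst case of this number over state spaces, start and goal states, and ways of breaking ties. For a class of algorithms, we also take the worst case over its members. Edge counting needs $O(ed)$ steps in Eulerian state spaces [Koenig and Simmons, 1996a], and min-LRTA\* needs $O(ed)$ steps in all state spaces [Koenig and Simmons, 1996b].

## 4 Skeleton of the Mixed Algorithms

A *mixture* repeats the following until its current state $s$ is a goal state. The *weight* $\alpha^t\in[0,1]$ may be chosen in any way.

| Mixture | |
|---|---|
| action selection step | $x:=$ one-of $\arg\min_{y\in A(s)}V(y)$ |
| value update step | $V(x):=\max\big(V(x),\ 1+(1-\alpha^t)V(x)+\alpha^t\,U(succ(x))\big)$ |
| action execution step | $s:=succ(x)$ |

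The value of the executed action thus increases by $\max(0,1+\alpha^t\delta^t)$. For a loop, the increase is always one. We call a step *counted* if its weight is zero. We call it *free* if its weight is one and $\delta^t\le-1$, in which case it changes no value.

Weight zero gives edge counting, and weight one gives min-LRTA\*. **Alternation** uses $\alpha^t=t\bmod 2$. It needs integer values and one bit of memory, so it fits the skeleton of [Koenig and Simmons, 1996a].

The maximum is the usual safeguard that keeps values from decreasing. It has no effect when the weight is constant (Section 6). Since values never decrease, every action $x$ from $s$ to $s'$ satisfies, at all times,

$$V(x)\le 1+\max(U(s),U(s')).\tag{1}$$

Also, the largest value in the state space grows by at most one per step.

## 5 Worst-Case Results

### 5.1 General State Spaces

**Theorem 1** *Every mixture reaches a goal state.*

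> **Proof:** Assume that a run is infinite. Call a step productive if $\delta^t\ge-1/2$. It then raises a value by at least $1/2$. Every other step has $h^{t+1}<h^t$, and $n$ such steps in a row would revisit a state with a smaller $U$, which is impossible. Hence, within $n$ steps of any time $t$, a productive step executes an action of value at most $h^t$.
>
> Only finitely many productive steps execute actions with values below any given bound, so $h^t\to\infty$. A state that is visited infinitely often therefore has all of its actions executed infinitely often. The set of these states is closed under successors and thus contains a goal state, a contradiction. ∎

Our lower bounds are assembled from smaller runs of the following kind.

**Definition 1** *A run is **$c$-tame** if it uses only the weights 0 and 1, no step raises any $U(s)$ by more than one, and, for all $s$ and $h$, at most $c$ steps start in $s$ while $U(s)=h$.*

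**Definition 2** *A **block** consists of a state space without goal states, two different states called root and top, and an infinite tame run that starts in the root with all values zero. The block **lifts $\ell$ to $\ell'$** if $U(\mathrm{top})\ge\ell'+1$ whenever $U(\mathrm{root})\ge\ell$.*

The appendix shows that lifts accumulate when blocks are chained (Lemma 1) and that Alternation can imitate every tame run (Lemma 2).

### 5.2 Undirected State Spaces

#### 5.2.1 All Mixtures Are Tractable

We use a quadratic potential, as is common in load balancing. It measures how much the two directions of an edge disagree, after large values have been truncated.

**Theorem 2** *In undirected state spaces, every mixture reaches a goal state after at most $9e^2d+6e(d+1)$ action executions.*

> **Proof:** For $x\in A(s)$, let $W(x):=\min(V(x),U(s)+1)$, so that $U(s)\le W(x)\le U(s)+1$. Define
> $$E:=\sum_{\text{edges }\{x,\bar x\}}(W(x)-W(\bar x))^2,\qquad F:=\sum_xW(x).$$
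> We claim that
> $$E^{t+1}-E^t\le 3(F^{t+1}-F^t)-1-2(h^{t+1}-h^t).\tag{2}$$
>
> Let step $t$ execute $x$ in $s$. Write $h=h^t$, $\delta=\delta^t$ and $\mu=\min(1,V^{t+1}(x)-h)$. We change $W^t$ into $W^{t+1}$ in two parts.
>
> First, we raise $W(x)$ from $h$ to $h+\mu$. Suppose that $x$ is not a loop. Since $W(\bar x)\ge h+\delta$, the potential $E$ grows by at most $\mu^2-2\mu\delta$. This is at most $2\mu-1-2\delta$:
>
> - If $\delta\ge0$, then $\mu=1$ and the two expressions are equal.
> - If $\delta<0$, then $\delta\le-(1-\mu)$, and so $\mu^2+2\delta(1-\mu)\le\mu^2-(1-\mu)^2=2\mu-1$.
>
> If $x$ is a loop, then $E$ is unchanged, $\mu=1$ and $h^{t+1}-h^t\le1$. In every case, $F$ grows by $\mu$ and $E$ grows by at most $3\mu-1-2(h^{t+1}-h^t)$.
>
> Now $W(y)=\min(V^{t+1}(y),h+1)$ for all $y\in A(s)$. Second, we raise these numbers one at a time to $W^{t+1}(y)$. Only actions with $V^{t+1}(y)>h+1$ are affected. Let such an action $y$ enter $s'$. By (1) for $y\ne x$, and by the update rule for $y=x$, we have $V^{t+1}(y)\le1+\max(h,U^t(s'))$. Hence $s'\ne s$ and
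> $$V^{t+1}(y)\le1+U^t(s')\le1+W(\bar y).$$
> Thus $W(y)-W(\bar y)\le1$ while $W(y)$ is raised, and $E$ grows at most twice as fast as $F$. This proves (2).
>
> Consider any time $T$, and let $P:=1+\max_sU^T(s)$. Summing (2) gives
> $$T+E^T\le3F^T\le3eP.$$
> An action $x$ from $s$ to $s'\neq s$ satisfies $U(s)-U(s')\le W(x)-W(\bar x)+1$. Add these inequalities along a shortest path from a state with the largest $U$ to a goal state. The Cauchy–Schwarz inequality gives
> $$P-1\le d+\sqrt{dE^T}\le d+\sqrt{3edP}\le d+(3ed+P)/2.$$
> Therefore $P\le3ed+2d+2$, and $T\le3eP$ yields the theorem. ∎

#### 5.2.2 The Price of Mixing

The bound exceeds those for the two rules by a factor of $e$. In sparse state spaces, this entire factor is needed.

**Theorem 3** *In undirected state spaces whose degree is bounded by a sufficiently large constant, both Alternation and the class of all mixtures have complexity $\Theta(n^3)$. Without the degree bound, the class of all mixtures has complexity $\Omega(n^4)$.*

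> **Proof:** The upper bound is Theorem 2. By Lemma 4, for every $k\ge1$ there is an undirected block with $O(k)$ states that lifts every $\ell\ge124k^2$ to $\ell+2k^2$. Its degree and tameness are bounded by absolute constants. Let
> $$\ell_1=124,\qquad k_i=\big\lfloor\sqrt{\ell_i/124}\big\rfloor,\qquad \ell_{i+1}=\ell_i+2k_i^2.$$
> The ratios $\ell_{i+1}/\ell_i$ lie between $1+1/248$ and $1+1/62$. The blocks for $k_1,\dots,k_{j-1}$ therefore have $O(\sqrt{\ell_j})$ states in total, and $n/2$ states suffice for some $\ell_j=\Omega(n^2)$.
>
> As block $j$, take a line or a clique with $\lfloor n/4\rfloor$ states, whose run repeats one Euler tour with counted steps. In the chain of Lemma 1, this block completes at least $\ell_j-1$ tours before the goal state is reached. This takes $\Omega(n^3)$ steps for the line and $\Omega(n^4)$ steps for the clique.
>
> For the line, the whole run is $O(1)$-tame, so Lemma 2 transfers the bound to Alternation. Here and below, any missing states can be attached behind the goal state. ∎

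### 5.3 Eulerian State Spaces

The proof of Theorem 2 pairs every action with its reverse. It is not enough that the numbers of entering and leaving actions agree.

**Theorem 4** *In Eulerian state spaces whose degree is bounded by a sufficiently large constant, Alternation has complexity $2^{\Omega(n)}$. So has the class of mixtures that use the rule of min-LRTA\* in $O(n^2)$ steps and the rule of edge counting in all others. Both statements also hold if the maximum is omitted from the value update step.*

> **Proof:** Let $m=6000$. By Lemma 5, for every $\ell>128$ there is an $(m+1)$-tame Eulerian block with six states and degree $m+1$ that lifts $\ell$ to $\ell+\lfloor\ell/(768m)\rfloor-3$. Only $O(\log\ell)$ of its steps have weight one, and the maximum has no effect on any of them.
>
> For $\ell\ge10^8$, the lifted value lies between $(1+10^{-7})\ell$ and $2\ell$. Chain $j$ such blocks by Lemma 1, starting from $\ell_1=10^8$. The state space is Eulerian and has $n=6j+O(1)$ states. Some value reaches $\ell_j=2^{\Omega(n)}$, which takes at least $\ell_j$ steps. The number of steps of weight one is $\sum_iO(\log\ell_i)=O(n^2)$. Lemma 2 transfers the bound to Alternation. ∎

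## 6 Real-Time Search with Constant Weights

Suppose that $\alpha^t=\alpha>0$ for all $t$. Then $Q:=-\alpha V$ obeys
$$Q(x):=(1-\alpha)Q(x)+\alpha\big(-1+\max\nolimits_{y\in A(succ(x))}Q(y)\big).$$
This is greedy, undiscounted, zero-initialized Q-learning with learning rate $\alpha$ and a penalty for every action. The argument of [Koenig and Simmons, 1996b] for $\alpha=1$ extends to a bound of $O(ed/\alpha)$, which grows without limit as $\alpha$ decreases. In Eulerian state spaces, the complexity stays polynomial.

We need three facts about edge counting in Eulerian state spaces from [Koenig and Simmons, 1996a]:

- **(a)** The values of two actions that leave the same state differ by at most one (their Lemma 1).
- **(b)** The multisets of values that enter and leave the current state are equal, or become equal when one entering value is decreased by one (their Lemma 4(A)).
- **(c)** Until the search ends, no value exceeds the goal distance of the start state (proof of their Theorem 9).

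If edge counting enters a different state with an action whose value was $h$, then by (b) that state has an action of value $h$ or $h+1$. By (a), edge counting therefore always has $|\delta^t|\le1$.

**Theorem 5** *In Eulerian state spaces, a mixture with any constant weight $\alpha\in[0,1]$ reaches a goal state after at most $8ed(d+1)$ action executions.*

> **Proof:** We may assume $d\ge1$, and distinguish two cases.
>
> First, $\alpha\ge1/(4d)$. By induction, $V(x)\le1/\alpha+U(succ(x))$ for all $x$. Hence $1+\alpha\delta^t\ge0$, and all values are at most $(d+1)/\alpha$. After $T$ steps, $\sum_xV(x)=T+\alpha\sum_t\delta^t$. Each $\delta^t$ equals $h^{t+1}-h^t$, less the increase of $U(s^t)$ if the step is a loop. Thus $\sum_t\delta^t\ge-\sum_sU(s)\ge-\sum_xV(x)$, and
> $$T\le2\sum_xV(x)\le2e(d+1)/\alpha\le8ed(d+1).$$
>
> Second, $\alpha<1/(4d)$. Let $N(x)$ be the number of executions of $x$. We show by induction that the actions executed so far form a run of edge counting and that $|V(x)-N(x)|\le2\alpha N(x)$ for all $x$.
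>
> If this holds, then $|V(x)-N(x)|<1/2$ by (c). An action that minimizes $V$ therefore minimizes $N$, so edge counting can take the next step as well. Moreover, $\delta^t$ differs by less than one from its counterpart for edge counting. Hence $|\delta^t|\le2$, and the increase of the value is within $2\alpha$ of one. This completes the induction, and (c) bounds the number of steps by $ed$. ∎

## 7 Summary of the Results

| | undirected, bounded degree | undirected | Eulerian |
|---|---|---|---|
| edge counting, min-LRTA\* (known) | $O(n^2)$ | $\Theta(n^3)$ | $\Theta(n^3)$ |
| any constant weight | $O(n^3)$ | $O(n^4)$ | $O(n^4)$ |
| Alternation | $\Theta(n^3)$ | $O(n^5)$ | $2^{\Omega(n)}$ |
| all mixtures | $\Theta(n^3)$ | $\Omega(n^4)$ and $O(n^5)$ | $2^{\Omega(n)}$ |

These results have limits. The lower bounds rely on adversarial tie breaking and have very large constants, so they do not predict average performance. We have not closed the gap between $n^4$ and $n^5$, and we do not know whether Theorem 5 can be improved to $O(ed)$. Unlike Theorem 4, Theorems 2 and 3 are proved only for the update step with the maximum.

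## 8 Conclusion

We studied the algorithms that lie between edge counting and min-LRTA\*. Undirected and Eulerian state spaces are equally easy for the two rules, but an exponential gap separates them once the rules are mixed. Thus, the performance guarantees of two update rules need not extend to an agent that uses both. Undirected testbeds cannot reveal this intractability, since every mixture is polynomial in them.

## A The Construction of Slow Runs

All values in this appendix are integers. A step is *legal* if its action has a smallest value in its state.

### A.1 Combining Runs

**Lemma 1** *Let blocks $1,\dots,j$ be $c$-tame, and let $\ell_1,\dots,\ell_j$ be positive integers such that block $i$ lifts $\ell_i$ to $\ell_{i+1}$ for $i<j$. Join the top of each block to the root of the next by an undirected edge. Start in the first root, and attach to it an undirected line of $\ell_1+1$ new states, the last of which is the goal state. Then some $(c+1)$-tame run follows the runs of the blocks, uses counted steps elsewhere, and ends with $U\ge\ell_j$ in the last root.*

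> **Proof:** Call the new actions that leave roots and tops *bridges*. Inside a block, the agent follows the run of that block. Immediately before a step that raises $U(s)$ in that run, it executes the bridge of $s$ once, if there is one. It can return to the block only through $s$, and then resumes.
>
> The value of the bridge is thus $U(s)+1$ from its execution until the resumed step, and $U(s)$ at all other times. Consequently, all these steps are legal, and the bridges affect no $U(s)$.
>
> On the line, ties are broken away from the goal state. By induction, the $i$th excursion into the line goes straight to its $i$th state and, unless that is the goal state, straight back. The run is $(c+1)$-tame and ends by Theorem 1.
>
> At its end, the bridge into the line has value $\ell_1+1$, so $U=\ell_1$ in the first root. The two bridges between blocks $i$ and $i+1$ have been executed equally often, so $U(\mathrm{root}_{i+1})+1\ge U(\mathrm{top}_i)$. The lemma follows by induction on $i$. ∎

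**Lemma 2** *Suppose that a state space has a $c$-tame run of $T$ steps. By adding loops and attaching $c$ new neighbors to each non-goal state by undirected edges, one obtains a state space in which Alternation can take at least $T$ steps. The degree grows by at most $2c$, and the maximum has no effect on the added steps.*

Thus, the construction preserves being undirected and being Eulerian.

> **Proof:** Give each non-goal state $s$ a supply of $c$ *kits*. A kit consists of a loop at $s$, a new state $z$ with a loop, and an edge between $s$ and $z$. It has *level* $h$ if its loop at $s$ and both directions of its edge have value $h$, and its loop at $z$ has value $h-1$ or $h$. We maintain that every kit of $s$ has level $U(s)$ or $U(s)+1$, where $U$ refers to the given run. The kits then do not affect $U(s)$.
>
> Suppose that the agent is in $s$ and $U(s)=h$. It *uses* a kit of level $h$ as follows:
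>
> 1. If the next weight is one, it executes the loop at $s$.
> 2. It moves to $z$, which is now a counted step.
> 3. It executes the loop at $z$ until its value is $h$, and then optionally once more.
> 4. It returns to $s$. This step has $\delta=0$, so both rules produce the value $h+1$.
> 5. It executes the loop at $s$, unless it did so in item 1.
>
> All of these steps are legal, and the kit now has level $h+1$. The option in item 3 lets us choose the next weight.
>
> Before each step of the given run, use one kit of level $U(s)$ to obtain the required weight. If that step raises $U(s)$, use all remaining kits of this level instead. By tameness, at least one kit is always available and $U(s)$ rises only by one, so the invariant is preserved. ∎

### A.2 An Undirected Block

The next lemma adapts the construction of Euler tours from spanning trees in [van Aardenne-Ehrenfest and de Bruijn, 1951].

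**Lemma 3** *Let $\Gamma$ be a set of actions, and let $N(x)\ge1$, for $x\in\Gamma$, be numbers of executions that enter and leave every state equally often. Let $V'=V+N$ on $\Gamma$ and $V'=V$ elsewhere. Assume that*

*(i) $V'(x)\le V'(y)+1$ whenever $x\in\Gamma$ and $y$ leave the same state; and*

*(ii) the current state can be reached from every state of $\Gamma$ along actions that maximize $V'$ among the $\Gamma$-actions of their state.*

*Then a closed walk of legal counted steps (a **tour**) turns $V$ into $V'$.*

*The executions that are required to balance may also include additional free executions of one action $x_0\in\Gamma$, provided that $x_0$ initially has a smallest value in its state and $\min_{y\in A(succ(x_0))}V'(y)\le V(x_0)-1$.*

> **Proof:** In each state, list the planned executions in nondecreasing order of the value that the action has when it is executed. Put the free executions first. By (i), following the lists is legal. By (ii), we can arrange that the last entries of the lists, other than that of the current state $r$, form a tree directed towards $r$.
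>
> Follow the lists until the agent is in a state whose list is exhausted. Since entries and exits balance, that state is $r$. If some list were unfinished, then its tree action would be unused. The successor state would have been entered, and hence left, less often than planned, so its list would be unfinished too. Following the tree gives a contradiction at $r$. ∎

**Lemma 4** *For every $k\ge1$, there is an $O(1)$-tame undirected block with $O(k)$ states and degree five that lifts every $\ell\ge124k^2$ to $\ell+2k^2$.*

The design is borrowed from the Marx generator, which charges capacitors in parallel and then connects them in series. The run creates differences of order $k$ between $\Theta(k)$ pairs of states and then adds them up.

> **Proof:** *The state space.* The *ladder* has layers $0,\dots,2k+2$. Layer $i$ consists of the states $p_i$ and $q_i$, and consecutive layers are joined by all four edges. The *wire* is an additional undirected path $q_1=v_0,v_1,\dots,v_K=p_1$ with $K=8k+4$. The root is $q_1$ and the top is $p_{2k+2}$.
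>
> Let $H(s)$ be the smallest value of a ladder action in $s$. We call $s$ *flat* if all of its ladder actions have this value.
>
> The run consists of *rounds*. Between rounds, the agent is in $q_1$, both actions between $v_{j-1}$ and $v_j$ have a common value $w_j$, and
> $$w_{j+1}-w_j\in\{0,1\},\qquad w_1=H(q_1)-1,\qquad w_K=H(p_1).\tag{3}$$
>
> *Two walks on the wire.* A *sweep* starts from (3). For $j=1,\dots,K$, the agent moves from $v_{j-1}$ to $v_j$ with weight zero, back with weight one, and forward again with weight zero. At this time, the other actions of $v_{j-1}$ have values of at least $w_j+1$, and those of $v_j$ have values of at least $w_j$. The three steps are therefore legal, and they produce the values $w_j+1$, $w_j+2$ and $w_j+2$. A sweep thus takes the agent to $p_1$ and raises every $w_j$ by two.
>
> A *reflection* starts in $p_1$ when its wire action is legal. The agent picks $j$ with $w_j=w_{j+1}$ and walks to $v_j$ and back with counted steps. This is legal since consecutive wire values differ by zero or one. It raises $w_{j+1},\dots,w_K$ by one. For the ladder, a reflection acts like a counted loop at $p_1$, and we treat it as one in Lemma 3. There is room for $K-1=8k+3$ reflections.
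>
> *Rounds.* The run begins with a tour that contains each ladder action once and one reflection. This establishes (3) with all ladder states flat. Each round then consists of a sweep, a *return* from $p_1$ to $q_1$ through the ladder, and a tour. Every round raises $H(q_1)$ by two. After the sweep, the wire actions of $q_1$ and $p_1$ have values $H(q_1)+1$ and $H(p_1)+2$, from which condition (i) is immediate for each tour below. Condition (ii) holds whenever the tour makes all ladder states flat.
>
> *Charging layer $i$*, for $1\le i\le2k+1$, requires that all ladder states be flat and that
> $$H(p_1)>\dots>H(p_i),\qquad H(q_i)>\dots>H(q_1).\tag{4}$$
> It takes four rounds, one for each state $v$ in layers $i\pm1$, with $v=q_{i-1}$ last. The return follows $p_1,\dots,p_i$ with free steps, $p_i,v,q_i$ with counted steps, and $q_i,\dots,q_1$ with free steps. None of these actions has been raised by an earlier one of the four returns, so each has value $H$ in its state and is legal.
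>
> The first three tours have $N=2$ on the ladder. They preserve all differences of $H$ and restore (3). To verify (ii), note that the only states that are not flat are $p_i$ and the states $v$ used so far. Their largest actions lead to $q_i$ in at most two steps, and $q_i,\dots,q_1$ are flat.
>
> The fourth tour depends on $i$:
>
> - If $i\ge2$, it has $N=1$ on the ladder actions that enter or leave $q_i$ and $N=2$ on the others. The round raises $H$ by 3 in $p_i$, by 1 in $q_i$, and by 2 elsewhere.
> - If $i=1$, it has $N=2$ on the ladder actions that enter or leave $q_1$ and $N=3$ on the others, and it contains two reflections. The round raises $H$ by 4 in $p_1$, by 2 in $q_1$, and by 3 elsewhere.
>
> In both cases, all ladder states end up flat and (3) holds. If each layer $i$ has been charged $b_i$ times, it follows that $H(p_i)=y+b_i$ and $H(q_i)=y-b_i$ for a common number $y$.
>
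> For $j=1,\dots,4k+1$, we charge the layers $1,\dots,\min(j,2k+1)$ in order. When layer $i$ is due, $b_i=j-i$ and $b_l=j-l+1$ for $1\le l<i$, so (4) holds. This uses $8k+3$ reflections, including the initial one. Afterwards, $b_i=4k+2-i\ge2k+1$ for $1\le i\le2k+1$, and $b_0=b_{2k+2}=0$.
>
> *Adding up the differences.* From now on, the return is $p_1,p_0,q_1$. Both of its steps are free, since layers 0 and 1 will always rise equally.
>
> For each $i=2,4,\dots,2k$, we perform $k$ rounds with the following tour. It has eight free executions of the action from $p_i$ to $q_{i+1}$, and $N$ depends only on the state that a ladder action leaves:
>
> | state | layers below $i$ | $p_i$ | $q_i$ | $p_{i+1}$ | $q_{i+1}$ | layers above $i+1$ |
> |---|---|---|---|---|---|---|
> | $N$ | 2 | 1 | 3 | 3 | 5 | 4 |
>
> The two entries of a layer sum to 4 up to layer $i$ and to 8 from layer $i+1$ on. Hence the states outside layers $i$ and $i+1$ are balanced. The states $p_i,q_i,p_{i+1},q_{i+1}$ are each entered by 12 counted steps and are left by 4, 12, 12 and 20, respectively. The free executions restore the balance.
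>
> The difference $H(p_i)-H(q_{i+1})$ starts at $4k+2$ or more. It falls by four in each of these rounds and is unaffected by the rounds for other $i$. It is therefore at least six when one of these rounds begins. Since $q_{i+1}$ rises by five, Lemma 3 applies.
>
> Each such round raises $H(\mathrm{top})-H(q_1)$ by two, so this difference ends at $4k+1+2k^2$. The run then continues forever with *idle* rounds, whose tours have $N=2$.
>
> *The lift.* At most $4(4k+1)(2k+1)+k^2\le61k^2$ rounds are not idle, and during them $U(q_1)\le1+122k^2$. If $U(q_1)\ge\ell\ge124k^2$, then the current round is idle and began with $H(q_1)\ge\ell-2$. Hence $U(\mathrm{top})\ge\ell+2k^2+1$.
>
> *Tameness.* Only the backward steps of sweeps raise a value by more than one. Such a step starts at value $w_j$ in a state that has another action of value at most $w_j+1$, so $U$ rises by at most one. Finally, each round leaves every state $O(1)$ times and raises every $U(s)$. ∎

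### A.3 A Eulerian Block

**Lemma 5** *Let $m=6000$. For every integer $\ell>128$, there is an $(m+1)$-tame Eulerian block with six states and degree $m+1$ that lifts $\ell$ to $\ell+\lfloor\ell/(768m)\rfloor-3$. Only $O(\log\ell)$ of its steps have weight one, and each of them raises a value.*

The block is a directed ring with three undirected diagonals. The rule of min-LRTA\* can remove the difference between the ends of one diagonal, but it thereby adds the same difference to each of the other two. Treating the diagonals in turn makes the differences grow roughly like Fibonacci numbers.

> **Proof:** *The state space.* The states are the integers modulo six, with root 0 and top 3. State $v$ has $m$ parallel *ring actions* to $v+1$ and one *chord* to $v+3$.
>
> Let $B(v)$ be the number of executions of ring actions in $v$. They are always counted and taken in turn, so their smallest value is $\lfloor B(v)/m\rfloor$. Let $C(v)$ be the value of the chord, and let its *surplus* $X(v)$ be $C(v)$ minus its number of executions. The surplus will never decrease. With brackets denoting indicators, define
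> $$Y:=1+\sum_vX(v),\qquad z(v):=X(v)-X(v+3)+[v=0],$$
> $$D(v):=z(v+1)+z(v+2)+z(v+3).$$
> Then $D(v)+D(v+3)=1$, and initially $D(5)=D(4)=D(3)=1$. Raising $X(p)$ lowers $D(p),D(p+1),D(p+2)$ and raises $D(p-1),D(p-2),D(p-3)$, all by the same amount.
>
> When the agent is in $s$, counting the entries and exits of $v$ gives
> $$B(v)-B(v-1)=z(v)-[v=s]+C(v+3)-C(v).\tag{5}$$
> Call $v$ *settled* if $|B(v)-mC(v)|\le m/2$, and let $\beta:=\max_vB(v)-\min_vB(v)$. If all states are settled, then $|C(v+3)-C(v)|\le\beta/m+1$. Adding the absolute values of (5) then gives $2\beta\le2Y+6(\beta/m+1)$, and so
> $$\beta\le5Y.\tag{6}$$
>
> *Tie breaking.* Each state is either passive or active.
>
> - A *passive* state $v$ executes its chord, with weight zero, if $B(v)=mC(v)+m/2$.
> - An *active* state $v$ executes its chord, with weight one, if $B(v)=m(C(v)+1)$. We call this step a *jump*.
>
> Otherwise, the state executes a ring action. In our run, $B(v)$ never exceeds the threshold in force, so these choices are legal. A passive state has $U(v)=\lfloor B(v)/m\rfloor$, and once it is settled it remains so while it is passive. Every state executes ring actions between two executions of its chord, so the agent keeps visiting all states.
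>
> *The effect of a jump.* Suppose that $p$ is about to jump, that the other states are passive and settled, and that $D(p)>Y/60$. Let $g:=B(p+3)-B(p)+1$.
>
> To estimate $g$, imagine that the step is counted instead. Afterwards, the agent is in $p+3$, $C(p)=B(p)/m$, all states are settled, and $B$ and $X$ are unchanged. The integer $C(v)-C(p)$ is then within $1/2$ of $(B(v)-B(p))/m$. An integer within $1/2$ of a real number $a$ has absolute value at most $2|a|$. Hence $|C(v)-C(p)|\le10Y/m$ by (6). Summing (5) over $v=p+1,p+2,p+3$ gives
> $$|g-D(p)|\le50Y/m=Y/120.$$
> Thus $Y/120<g<2D(p)$.
>
> The actual jump sets $C(p)$ to $1+\lfloor B(p+3)/m\rfloor=B(p)/m+\lceil g/m\rceil$. It therefore raises $X(p)$ by $\lceil g/m\rceil$, which is a positive integer between $Y/(120m)$ and $D(p)$.
>
> *Phases.* Phase $i=1,2,\dots$ begins with all states passive and settled. State $p=-i$ is made active for as long as $D(p)>Y/60$. It then becomes passive, and the phase ends as soon as it is settled. Every jump lowers $D(p)$, so the phase is finite.
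>
> Let $\sigma_i$ be the surplus created in phase $i$. Let $Y_i$ and $\rho_i$ be the values of $Y$ and $D(-i)$ at its end, so that $\rho_i\le Y_i/60$. Set $Y_0=1$, and $\sigma_i=\rho_i=0$ for $i\le0$.
>
> At the end of phase $i-3$ (initially, if $i\le3$), we have $D(-i)=1-\rho_{i-3}$. Phases $i-2$ and $i-1$ raise this number by their surplus. Phase $i$ thus begins with
> $$D(-i)=\sigma_i+\rho_i=1+\sigma_{i-1}+\sigma_{i-2}-\rho_{i-3}.\tag{7}$$
> We show by induction that
> $$\rho_i\ge0\qquad\text{and}\qquad Y_{i-1}/2\le\sigma_i\le Y_{i-1}.\tag{8}$$
> The sum $1+\sigma_{i-1}+\sigma_{i-2}$ equals $Y_{i-1}$ for $i\le3$. For $i\ge4$, it is at most $Y_{i-1}$ and at least $Y_{i-1}-Y_{i-3}\ge\frac59Y_{i-1}$. Hence (7) lies between $(\frac59-\frac1{60})Y_{i-1}$ and $Y_{i-1}$. No jump makes $D(p)$ negative, so $\rho_i\ge0$ and $\sigma_i\le Y_{i-1}$. It follows that $\rho_i\le Y_{i-1}/30$ and
> $$\sigma_i\ge\big(\tfrac59-\tfrac1{20}\big)Y_{i-1}\ge Y_{i-1}/2.$$
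> This proves (8). Since each jump creates a surplus of at least $Y_{i-1}/(120m)$, a phase has at most $120m$ jumps.
>
> *The duration of the phases.* Let $L_i$ be the largest $B(v)$ at the end of phase $i$, with $L_0=0$. In phase $i$, the chord of $p$ is executed only in jumps, so $C(p)$ grows by at most $2\sigma_i$. State $p$ is settled at both ends of the phase. Using (6), $\sigma_i\ge1$ and $Y_i\le3\sigma_i$, we obtain
> $$L_i\le L_{i-1}+m+2m\sigma_i+5Y_i\le L_{i-1}+4m\sigma_i.$$
> Hence $U(0)\le L_i/m\le4Y_i$ until the end of phase $i$.
>
> *The lift.* Choose the largest $i\equiv5\pmod6$ with $4Y_i<\ell$. It exists because $Y_5\le32$. By (8), $i=O(\log\ell)$ and $\ell\le4Y_{i+6}\le256Y_i$. The run of the block performs phases $1,\dots,i$ and then leaves all states passive forever.
>
> Whenever $U(0)\ge\ell$, the phases are over and all states are settled. Moreover, $Y=Y_i$, and $D(0)\ge Y_i/2$ by (7) and (8) for the index $i+1$. Summing (5) over $v=1,2,3$ gives
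> $$B(3)-B(0)\ge Y_i/2-1-3(5Y_i/m+1)\ge Y_i/3-4.$$
> Therefore
> $$U(3)\ge U(0)+Y_i/(3m)-2\ge\ell+\ell/(768m)-2.$$
>
> *Tameness.* Every step raises the value of its action, so at most $m+1$ steps leave a state while its $U$ is constant. A jump raises $U(p)$ from $B(p)/m-1$ to $B(p)/m$, and all other steps are counted. ∎
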